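# General-Equilibrium Effects in Causal Factor Models: Sharp Identification without Unaffected Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that changes the factor loadings of treated units may also move the common factors, and with them every control unit. We characterize when its total unit-time effect is identified from a single intervention. The factors follow an unknown nonlinear autoregression, additive across lags and in the shock, which the policy reaches only through known aggregates of its direct effects. The shock distribution is stable before and after the intervention but may change arbitrarily at that date. Under invertibility, support and stationarity conditions, we derive the sharp identified set. It is a point if and only if the aggregated direct effects vanish at some value of the factors and a spanning condition holds. With one aggregate, a nonzero aggregate direct effect and an unchanged shock covariance, total effects are identified exactly when the policy changes the aggregate loading. We give a consistent estimator over compact nonparametric classes. For stable linear dynamics, we give confidence intervals that allow unknown shifts in the level of the shocks.

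## 1. Introduction

Synthetic control and interactive fixed-effects methods evaluate a policy by learning common factors from untreated units (Abadie, Diamond and Hainmueller, 2010; Gobillon and Magnac, 2016; Xu, 2017). The factors learned in this way are those that prevailed with the policy in place. If the policy moved prices, interest rates or aggregate demand, then it moved the factors, and the comparison omits that part of its effect.

Macroeconomists call the omitted part the missing intercept. A before-after comparison of the factors does not supply it, because aggregate conditions may have shifted for other reasons at the same date. The usual remedy is outside information, such as an identified aggregate shock, an instrument or a fully specified model.

Bai and Wang (2026) represent a treatment effect as a break in factor loadings. Motivated by equilibrium feedback, they also let the factors of the treated group change, but their controls continue to follow the no-policy factors. We remove that assumption. All units are driven by the same factors, these factors respond to the policy, and no unit reveals what they would have been without it.

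Our starting point is that the break in loadings is itself the missing information. When loadings change, the direct effect of the policy depends on the factors, and at some factor values it is zero. We call these *neutral states*. At a neutral state there is nothing to feed back, so the equilibrium equations with and without the policy coincide. Neutral states can therefore do the work usually done by unaffected units.

A one-factor example shows how. Let the policy start at $t=1$, let $D_t=1\{t\ge1\}$, and suppose

$$
f_t=\mu_{D_t}+\phi_0f_{t-1}+bx_t+u_t,\qquad x_t=D_t(\kappa+\delta f_t),\qquad \phi_0\ne0 .
$$

Here $x_t$ is the direct effect, $b$ measures feedback, and $\mu_1-\mu_0$ is an unrelated shift in aggregate conditions. If $\delta=0$, only $\mu_1+b\kappa$ can be learned. If $\delta\neq0$, the panel reveals the neutral state $f^\circ=-\kappa/\delta$, and the autoregressive coefficient changes to $\phi_1=\phi_0/(1-b\delta)$. The impact of the policy on the factor is then

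$$
f_1-f_1(0)=\Big(1-\frac{\phi_0}{\phi_1}\Big)(f_1-f^\circ),\tag{1.1}
$$

whatever the value of $\mu_1-\mu_0$.

We develop this observation in three steps. First, Theorem 1 gives the sharp identified set with any finite number of factors, lags and feedback channels. The dynamics and the feedback are unknown continuous functions, additive across lags, and the whole shock distribution may change at the policy date. Under the invertibility, support and stationarity conditions of Assumption 2.1, the theorem yields a necessary and sufficient condition for point identification. One treated unit is enough. Second, with one factor, one lag and contemporaneous feedback, we replace additivity by monotonicity. Third, we prove consistency of a nonparametric estimator over compact classes, and asymptotic normality of a closed-form estimator in the stable linear model.

Section 2 presents the model and relates it to earlier work. Section 3 contains the identification theorem, and Section 4 treats nonseparable shocks. Section 5 covers estimation and inference, and Section 6 concludes. Proofs are in the appendices.

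## 2. Modeling Potential Outcomes in Equilibrium

There are $n_0\ge1$ treated units and $n_1$ controls, observed at dates $-T_0+1,\dots,T_1$. Put $T=T_0+T_1$ and $D_{it}=1\{i\le n_0\}D_t$. The outcome of unit $i$ under own treatment status $d$ and factor value $f\in\mathbb R^r$ is

$$
Y_{it}(d,f)=a_i(d)+\lambda_i(d)'f+\varepsilon_{it}(d).\tag{2.1}
$$

The control loadings span $\mathbb R^r$, and the errors are independent of the factors. We observe $Y_{it}=Y_{it}(D_{it},f_t)$, where $f_t$ is the realized factor.

Let $f_t(0)$ be the factor without the policy, with $f_t(0)=f_t$ for $t\le0$. Write $\kappa_i=a_i(1)-a_i(0)$ and $\delta_i=\lambda_i(1)-\lambda_i(0)$. The total systematic effect is

$$
\tau^*_{it}=\underbrace{D_{it}(\kappa_i+\delta_i'f_t)}_{\text{direct effect}}+\underbrace{\lambda_i(0)'\{f_t-f_t(0)\}}_{\text{equilibrium effect}} .\tag{2.2}
$$

The second term is present for controls as well as for treated units.

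The policy reaches the factors through $k$ aggregates of its direct effects. For known weights $w_i\in\mathbb R^k$, define

$$
X(f)=\sum_{i\le n_0}w_i(\kappa_i+\delta_i'f)=\kappa+\Delta f,\qquad x_t=D_tX(f_t).
$$

If feedback runs through total demand, then $k=1$ and $w_i$ is the size of unit $i$. If the channel is unknown, one may take $k=n_0$ and let $X$ list all the direct effects.

For some $p\ge1$, the two factor paths solve

$$
\sum_{j=0}^pH_j(f_{t-j},x_{t-j})=v_t,\qquad\quad \sum_{j=0}^pH_j(f_{t-j}(0),0)=v_t .\tag{2.3}
$$

The functions $H_j:\mathbb R^{r+k}\to\mathbb R^r$ are unknown, and the shocks $v_t$ are the same in both equations. The weighted sum of all systematic outcomes equals $x_t$ plus a fixed affine function of $f_t$, so (2.3) lets the equilibrium conditions depend on that sum nonlinearly.

A known nonempty set $J\subseteq\{0,\dots,p\}$ lists the lags at which feedback may operate. For $j\notin J$, $H_j$ does not depend on its second argument. Taking $J=\{0,\dots,p\}$ imposes no timing restriction.

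Write

$$
h_j^0(f)=H_j(f,0),\qquad h_j^1(f)=H_j(f,X(f)),\qquad z_t=(f_{t-1}',\dots,f_{t-p}')',
$$

and $\ell^d(z_t)=\sum_{j=1}^ph_j^d(f_{t-j})$. *Regime $d$* is the Markov process $h_0^d(f_t)+\ell^d(z_t)=v_t$ with $v_t\sim G_d$. Regime 0 governs dates $t\le0$, and regime 1 governs dates $t>p$.

**Assumption 2.1 (Equilibrium).**

(a) Each $H_j$ is continuous. The maps $h_0^0$ and $h_0^1$ are homeomorphisms of $\mathbb R^r$ with the same orientation.

(b) Each $\ell^d$ maps $\mathbb R^{rp}$ onto $\mathbb R^r$.

(c) The shock $v_t$ is independent of $(f_s)_{s<t}$ and has law $G_{D_t}$. Both $G_0$ and $G_1$ have almost everywhere positive densities.

(d) Each regime has a stationary law, and $(f_t)_{t\le0}$ is stationary.

Part (a) makes the equilibrium unique, and part (b) requires the past to move it in every direction. Nothing links $G_1$ to $G_0$. The policy may coincide with any change in the mean, volatility, correlation or shape of the aggregate shocks.

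The substantive restrictions are in (2.3). The functions $H_j$ do not change at the policy date, and idiosyncratic errors do not feed back. Expectations are covered only insofar as they act through $f_t$ and $x_t$ in this invariant way.

### 2.1 Relationship with Causal Factor Models

For a treated unit, (2.2) is the potential-factor estimand of Bai and Wang (2026), with intercepts. They recover $f_t(0)$ from the controls. They then require either many treated units or an affine relation between the two factor paths. Here the controls do not reveal $f_t(0)$, and the relation between the paths is nonlinear and depends on history.

Under (2.3), their benchmark estimator recovers the first term of (2.2), and it serves as our first stage. Imputation methods for individual entries (Bai and Ng, 2021; Yan and Wainwright, 2024) likewise treat the observed control outcomes as no-policy outcomes.

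### 2.2 Relationship with the Missing-Intercept Literature

Wolf (2023) supplies the equilibrium response from separately identified fiscal shocks. Matthes, Nagasaka and Schwartzman (2025) combine cross-sectional and time-series identification strategies in one panel model. Gabaix and Koijen (2024) use idiosyncratic shocks to large units as instruments, and Munro, Kuang and Wager (2025) add randomized price perturbations to an experiment. We use none of these sources of variation. In exchange, we need a long panel and the invariance of $H$.

### 2.3 Relationship with Structural Autoregressions and Changes-in-Changes

That a change in one part of a system can identify another part is an old idea. It appears in closed-loop identification with switching regulators (Gustavsson, Ljung and Söderström, 1977), in Rigobon (2003), and in the stability restrictions of Magnusson and Mavroeidis (2014). Our linear estimator belongs to this tradition.

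Building on Matzkin (2008) and Berry and Haile (2018), Duffy and Mavroeidis (2026) show that a single nonlinear autoregression of our form is identified up to a linear transformation. Lemma 3 below is a version of their result without smoothness conditions. It identifies each regime separately and leaves open how the two are related, which is where the causal effect lies.

We relate the regimes at a point where the treatment makes no difference. This device resembles the crossing point of D'Haultfœuille, Hoderlein and Sasaki (2023), who use it to identify time trends in repeated cross sections. Here the point is located by the break in loadings, and it identifies the equilibrium response of a single economy.

## 3. Identification of the Total Effect

The argument has four steps.

a) Control loadings do not change, so the controls reveal the realized factors in one coordinate system at all dates. Regressions on these factors give $a_i(0)$ and $\lambda_i(0)$ for every unit, and $\kappa_i$ and $\delta_i$ for the treated (Lemma 4). The choice of coordinates does not affect (2.2). We therefore treat these coefficients, the function $X$ and the path $(f_t)_{t\in\mathbb Z}$ as known.

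b) The pre-treatment dynamics determine $(h_j^0)$ up to an affine transformation. This is a normalization.

c) The post-treatment dynamics determine $(h_j^1)$ up to a second affine transformation. This one matters, because it trades feedback against the change from $G_0$ to $G_1$.

d) The equality of $h_j^1$ and $h_j^0$ at neutral states restricts the second transformation.

To state the result, let

$$
\mathcal N=\{f:X(f)=0\},\qquad 
\mathcal N_j=\begin{cases}\mathcal N,&j\in J,\\ \mathbb R^r,&j\notin J,\end{cases}
$$

$$
\mathcal V=\operatorname{span}\{h_j^0(f)-h_j^0(\tilde f):\ f,\tilde f\in\mathcal N_j,\ 0\le j\le p\}.
$$

Let $\mathcal G$ be the set of $\gamma=(R,c_0,\dots,c_p)$, with $R$ an $r\times r$ matrix and $c_j\in\mathbb R^r$, such that $\det R>0$ and

$$
Rh_j^0(f)+c_j=h_j^0(f)\qquad\text{for all }f\in\mathcal N_j,\ 0\le j\le p.\tag{3.1}
$$

For $\gamma\in\mathcal G$, set $f_t^\gamma=f_t$ for $t\le0$ and define $f^\gamma_t$ recursively for $t\geq1$ by

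$$
\sum_{j=0}^ph_j^0(f^\gamma_{t-j})=\sum_{j=0}^p\Big[D_{t-j}\{Rh_j^1(f_{t-j})+c_j\}+(1-D_{t-j})h_j^0(f_{t-j})\Big].\tag{3.2}
$$

The element $(I,0,\dots,0)$ gives the true no-policy path.

A *structure* is a triple $(H,G_0,G_1)$ that satisfies Assumption 2.1 with the given $X$ and $J$. Only one history is ever observed, so we call two structures *equivalent* if the laws they assign to $(f_t)_{t\in\mathbb Z}$ are mutually absolutely continuous. The *identified set* consists of the counterfactuals computed from the observed path under the structures equivalent to the true one.

**Theorem 1.** *Suppose that (2.1), (2.3) and Assumption 2.1 hold.*

*(a) Two structures are either equivalent or assign mutually singular laws to the factor path.*

*(b) The identified set for the no-policy path is $\{f^\gamma:\gamma\in\mathcal G\}$. The identified set for the total effects is its image under (2.2).*

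*(c) The effects $\tau^*_{it}$ are point identified for all units and all $t\ge1$ if and only if*

$$
\mathcal N\neq\emptyset\qquad\text{and}\qquad\mathcal V=\mathbb R^r.\tag{3.3}
$$

*If (3.3) fails, there are a unit $i$ and a date $t\le p+1$ such that no estimator of $\tau^*_{it}$ is consistent under every structure.*

Although $H$, $G_0$ and $G_1$ are infinite-dimensional, the remaining ambiguity is finite-dimensional and explicit. Both parts of (3.3) concern identified objects. The first says that $\kappa$ lies in the column space of $\Delta$. The second involves only the neutral states and the pre-treatment dynamics.

**Corollary 1.** *Maintain the assumptions of Theorem 1.*

*(a) If feedback is only contemporaneous ($J=\{0\}$) or only lagged ($0\notin J$), the total effects are point identified if and only if a neutral state exists.*

*In the remaining parts, let $k=1$ and $X(f)=\kappa+\delta'f$ with $(\kappa,\delta)\ne0$.*

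*(b) If $\delta=0$ and $0\in J$, the identified set for $\tau^*_{i1}$ is the whole real line whenever $\lambda_i(0)\ne0$. This remains so if $G_1$ is known to be a translate of $G_0$.*

*(c) If $\delta\neq0$, the total effects are point identified unless there is a vector $\xi\ne0$ such that $\xi'h_j^0$ is constant on $\mathcal N_j$ for every $j$.*

*(d) If $G_0$ and $G_1$ are known to have the same finite covariance matrix, and are otherwise unrelated, the total effects are point identified if and only if $\delta\ne0$.*

Part (b) is the missing-intercept problem. It arises when the direct effect is constant over time, as in the textbook difference-in-differences specification. Parts (c) and (d) show that, in this model, the problem is largely special to that specification.

The exception in (c) is restrictive. With unrestricted timing, every $h_j^0$ must map the neutral hyperplane into a hyperplane, and all these hyperplanes must be parallel. In a linear autoregression with coefficient matrices $\Phi_j$, this means that $\delta$ is a left eigenvector of every $\Phi_j$. Identification then holds exactly when the other factors Granger-cause $\delta'f_t$ before the intervention.

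Part (a) needs no knowledge of the channel. If the policy changes loadings but not intercepts, then $f=0$ is neutral for every choice of weights. Contemporaneous feedback through any unknown combination of the treated units' systematic outcomes is then compatible with point identification.

## 4. Extension to Nonseparable Shocks

With one factor, neutral states identify the effect without additivity. Let $r=p=1$, and replace (2.3) by

$$
H(f_t,x_t,f_{t-1})=v_t,\qquad H(f_t(0),0,f_{t-1}(0))=v_t .
$$

Let $P_d(f\mid z)$ be the distribution function of $f_t$ given $f_{t-1}=z$ in regime $d$, taken continuous in $z$.

**Proposition 4.1.** *Suppose that $H$ is continuous and that $f\mapsto H(f,dX(f),z)$ is an increasing bijection of $\mathbb R$ for each $z$ and $d\in\{0,1\}$. Suppose that $v_t$ is independent of the past, with continuous and strictly increasing distribution function $G_{D_t}$. Let $f^\circ$ be a neutral state such that $z\mapsto H(f^\circ,0,z)$ is onto $\mathbb R$. Then, for each $t\ge1$, there is a $z^*$ with*

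$$
P_1(f^\circ\mid z^*)=P_1(f_t\mid f_{t-1}),\tag{4.1}
$$

*and for any such $z^*$, $f_t(0)$ is the unique solution of*

$$
P_0\big(f_t(0)\mid f_{t-1}(0)\big)=P_0(f^\circ\mid z^*).\tag{4.2}
$$

Equation (4.1) finds the lagged value from which today's shock would have led to the neutral state. From that value, the same shock leads to the neutral state without the policy as well. Equation (4.2) uses this fact to carry the shock across regimes. The result is a changes-in-changes formula (Athey and Imbens, 2006) in which the neutral state plays the part of the control group.

## 5. Estimation and Inference

Let $\hat f_s$ be the first $r$ principal components of the time-demeaned control outcomes. Fix a unit $i$, treated or not, and stack

$$
y_s=\Big(Y_{is},\ \sum_{l\le n_0}w_l'Y_{ls}\Big)' .
$$

Regress $y_s$ on $\hat q_s=(1,\hat f_s')'$ separately before and after the intervention, and call the coefficient matrices $\hat\Theta_0$ and $\hat\Theta_1$. These provide $\hat\lambda_i(0)$, $\hat\kappa_i$, $\hat\delta_i$, $\hat\kappa$ and $\hat\Delta$. Put $\hat x_s=D_s(\hat\kappa+\hat\Delta\hat f_s)$.

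Given an estimate $\hat g_t$ of $f_t-f_t(0)$, define

$$
\hat\tau^*_{it}=D_{it}(\hat\kappa_i+\hat\delta_i'\hat f_t)+\hat\lambda_i(0)'\hat g_t.\tag{5.1}
$$

Throughout this section $t\ge1$ is fixed, $n_1,T\to\infty$, and $T_0/T$ has a limit in $(0,1)$. The number of treated units may be fixed or growing.

### 5.1 The Feedback Has Unknown Form

Fix the coordinates of $f$ as the systematic outcomes of $r$ named controls with linearly independent loadings. Replace $\hat f_s$ by the fitted values of those controls. For a candidate $\tilde H$, let $\hat v_s=\sum_j\tilde H_j(\hat f_{s-j},\hat x_{s-j})$.

We minimize a distance from independence, in the spirit of Brown and Wegkamp (2002):

$$
\hat L(\tilde H)=\sum_{d=0}^1\int\Big|\mathbb E_de^{\mathrm i(\alpha'\hat v_s+\zeta'\hat z_s)}-\mathbb E_de^{\mathrm i\alpha'\hat v_s}\,\mathbb E_de^{\mathrm i\zeta'\hat z_s}\Big|^2e^{-\|\alpha\|^2-\|\zeta\|^2}\,d\alpha\,d\zeta .
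$$

Here $\mathbb E_d$ averages over the sample dates of regime $d$ for which the lags are available. Let $\hat H$ minimize $\hat L$ over a class $\mathcal H$. Solve the second equation of (2.3) using $\hat H$ and its residuals, starting from $\hat f_s(0)=\hat f_s$ for $s\le0$. Set $\hat g_t=\hat f_t-\hat f_t(0)$.

**Proposition 5.1.** *Suppose that Assumptions 2.1 and B.1 hold and that both stationary laws have finite second moments. Let $\mathcal H$ be compact under locally uniform convergence and contain the true $H$. Let each member of $\mathcal H$ satisfy Assumption 2.1(a) and the timing restriction $J$. Then the distance from $\hat\tau^*_{it}$ to the identified set converges to zero in probability. Under (3.3), $\hat\tau^*_{it}-\tau^*_{it}=o_p(1)$.*

For example, $\mathcal H$ may impose common bounds on Lipschitz constants and on values at the origin, together with a common modulus of strong monotonicity for $h_0^0$ and $h_0^1$.

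### 5.2 The Feedback Is Linear

Under linearity we can drop stationarity within regimes. Let $0\in J$ and

$$
f_s=\mu_s+\sum_{j=1}^p\Phi_jf_{s-j}+\sum_{j\in J}B_jx_{s-j}+u_s.\tag{5.2}
$$

The level $\mu_s$ is an unknown bounded sequence with $\sum_s\|\nabla\mu_s\|^2=o(\sqrt T)$ over the sample, where $\nabla$ denotes the first difference. It may drift smoothly and jump at $o(\sqrt T)$ unknown dates, including the policy date and the date of interest.

Put $K=I-B_0\Delta$, and set $B_j=0$ for $j\notin J$. The reduced-form coefficients on $z_s$ in the two regimes are

$$
\Pi_0=(\Phi_1,\dots,\Phi_p),\qquad \Pi_1=K^{-1}(\Phi_1+B_1\Delta,\dots,\Phi_p+B_p\Delta).
$$

Let $E_j$ be the matrix with $E_jz_s=f_{s-j}$. Then

$$
\Pi_1-\Pi_0=B_0\Delta\Pi_1+\sum_{j\in J\setminus\{0\}}B_j\Delta E_j=BC,\tag{5.3}
$$

where $B=(B_j)_{j\in J}$ and $C$ stacks $\Delta\Pi_1$ and the blocks $\Delta E_j$. Equation (5.3) links the break in the factor dynamics to the break in the loadings.

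We estimate $\Pi_d$ in differences, as in Anderson and Hsiao (1981), and then solve (5.3):

$$
\hat\Gamma_d=\mathbb E_d\nabla\hat z_s\nabla\hat z_{s-1}',\qquad \hat S_d=\mathbb E_d\nabla^2\hat z_s\nabla^2\hat z_s',\qquad
\hat\Pi_d=(\mathbb E_d\nabla\hat f_s\nabla\hat z_{s-1}')\hat\Gamma_d^{-1},
$$

$$
\hat B=(\hat\Pi_1-\hat\Pi_0)\hat S_1\hat C'(\hat C\hat S_1\hat C')^{-1}.
$$

These averages omit terms that involve dates on both sides of the intervention. With $\hat\Phi_j$ taken from $\hat\Pi_0$, set

$$
\hat g_s=\sum_{j=1}^p\hat\Phi_j\hat g_{s-j}+\sum_{j\in J}\hat B_j\hat x_{s-j},\qquad \hat g_s=0\ \text{ for } s\le0 .
$$

**Proposition 5.2.** *Suppose that Assumptions B.1 and B.2 hold, that $\lambda_i(0)\ne0$, and that $\sqrt T/n_1\to0$. Then $\hat\tau^*_{it}-\tau^*_{it}=O_p(n_1^{-1/2}+T^{-1/2})$ and*

$$
\hat V_{it}^{-1/2}(\hat\tau^*_{it}-\tau^*_{it})\Rightarrow N(0,1),
$$

*where $\hat V_{it}$ is defined in Appendix B.2.*

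Assumption B.2 includes stability of both regimes and the identification condition (3.3). The total effect is thus estimated at the rate that Bai and Wang obtain with unaffected controls.

The limit holds for fixed $\Delta$ and is not claimed to be uniform as (3.3) approaches failure. Formula (1.1) also shows that sampling error grows with the distance from the neutral state. When neutral states are rarely visited, the linear estimator relies on extrapolation.

## 6. Conclusion

A break in factor loadings carries information about the general-equilibrium effect of the policy that caused it. In an invariant, additively separable equilibrium model, we have characterized that information exactly. The total effect on every unit at every date is identified when neutral states exist and satisfy a spanning condition, even if the shock distribution changes along with the policy.

The results are theoretical, and we report no simulations or applications. Convergence rates for the nonparametric estimator, and inference that is uniform as the loading change vanishes, remain open.

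## Appendix A. Proofs of the Identification Results

### A.1 Preliminary lemmas

We use the abelian case of Kivioja and Le Donne (2017, Theorem 1.2): *if two translation-invariant metrics on $\mathbb R^r$ both induce the Euclidean topology, then every distance-preserving bijection from one to the other is affine.*

**Lemma 1.** *Let $v$ have a density $g$ on $\mathbb R^r$, and let $\psi$ be a homeomorphism of $\mathbb R^r$. Suppose that there are a function $b$ and a law $\tilde G$ such that $\psi(v+a)-b(a)\sim\tilde G$ for every $a\in\mathbb R^r$. Then $\psi$ is affine.*

*Proof.* Let $\rho(u)$ be the total variation distance between the law of $v$ and its translate by $u$. Define $\tilde\rho$ in the same way from $\tilde G$. Homeomorphisms preserve total variation, so

$$
\rho(a-\tilde a)=\tilde\rho\{b(a)-b(\tilde a)\}.\tag{A.1}
$$

Translates of a probability measure converge to it only if the shifts tend to zero. Hence either of $\rho(u_m)\to0$ and $\tilde\rho(u_m)\to0$ implies $u_m\to0$. Continuity of translation in $L^1$ gives $\rho(u)\to0$ as $u\to0$.

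By (A.1), $b$ is continuous and injective. By invariance of domain it is a homeomorphism onto an open set, and (A.1) then gives $\tilde\rho(u)\to0$ as $u\to0$. Both metrics therefore induce the Euclidean topology. If $b(a_m)$ converges, (A.1) shows that $a_m$ is Cauchy. So the range of $b$ is also closed, and equals $\mathbb R^r$. The cited theorem gives $b(a)=Ra+b(0)$ with $R$ nonsingular.

Put $\psi_1=R^{-1}\{\psi-b(0)\}$. Then $\psi_1(v+a)-a$ has a law $G^*$ that does not depend on $a$. For every Borel set $A$,

$$
\operatorname{Leb}(\psi_1^{-1}A)=\int P\{\psi_1(v+a)\in A\}\,da=\int G^*(A-a)\,da=\operatorname{Leb}(A).
$$

Thus $\psi_1$ preserves Lebesgue measure, and $G^*$ has a density $g^*$. Comparing the two expressions for the density of $\psi_1(v+a)$ gives, for each $a$,

$$
g(y-a)=g^*\{\psi_1(y)-a\}\quad\text{for almost every }y .
$$

By Fubini's theorem, for almost every $y$, $g^*$ is the translate of $g$ by $\psi_1(y)-y$. Distinct translates of a probability density differ. So $\psi_1(y)-y$ is constant almost everywhere, and by continuity everywhere. ∎

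**Lemma 2.** *Under Assumption 2.1, let $\nu_d(A)=\operatorname{Leb}\{h_0^d(A)\}$. Regime $d$ has a unique stationary law $\pi_d$ for $(f_s,z_s)$, and its $z$-marginal is equivalent to $\nu_d^{\otimes p}$. The law of $(f_1,\dots,f_p)$ given the past is equivalent to $\nu_1^{\otimes p}$. Averages of a $\pi_d$-integrable function over the dates of regime $d$ converge almost surely to its mean.*

*Proof.* At every date, $h_0^{D_s}(f_s)$ has an almost everywhere positive density given the past. Hence the conditional law of $f_s$ is equivalent to $\nu_{D_s}$. Iterating $p$ times proves the claim about $(f_1,\dots,f_p)$. It also shows that every stationary law of $z_s$ in regime $d$ is equivalent to $\nu_d^{\otimes p}$.

Conditioning a stationary law on an invariant set gives another stationary law, so invariant sets are trivial. Every stationary law is therefore ergodic. Distinct ergodic laws are singular, which gives uniqueness.

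The ergodic theorem applies directly to $s\le0$. It applies to $s>p$ because the law of $z_{p+1}$ is absolutely continuous with respect to the stationary law. ∎

**Lemma 3.** *Under Assumption 2.1, let $\tilde h_0,\dots,\tilde h_p$ be continuous, with $\tilde h_0$ a homeomorphism of $\mathbb R^r$. If $\sum_j\tilde h_j(f_{s-j})$ is independent of $z_s$ under $\pi_d$, then $\tilde h_j=Rh_j^d+c_j$ for one nonsingular matrix $R$ and vectors $c_0,\dots,c_p$.*

*Proof.* Put $\psi=\tilde h_0\circ(h_0^d)^{-1}$, define $\tilde\ell$ from $\tilde h_1,\dots,\tilde h_p$, and let $v\sim G_d$. The law of $\psi\{v-\ell^d(z)\}+\tilde\ell(z)$ is the same for $\pi_d$-almost every $z$. It is weakly continuous in $z$, and $\nu_d^{\otimes p}$ has full support, so it is the same for every $z$.

Since $\ell^d$ is onto, Lemma 1 gives $\psi(y)=Ry+c_0$. The law of $Rv+\tilde\ell(z)-R\ell^d(z)$ is then free of $z$, so $\tilde\ell-R\ell^d$ is constant. Varying one lag at a time completes the proof. ∎

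### A.2 Proof of Theorem 1

*Part (a).* Let a second structure have stationary laws $\tilde\pi_d$. If $\tilde\pi_d\ne\pi_d$ for some $d$, Lemma 2 shows that the path laws are singular.

Suppose instead that both stationary laws agree. The two structures then give the same law to $(f_s)_{s\le0}$, and they have the same transition law after date $p$, almost everywhere. By Lemma 3, $\tilde h_0^1$ is an affine transformation of $h_0^1$, so $\tilde\nu_1$ is proportional to $\nu_1$. By Lemma 2, the two conditional laws of $(f_1,\dots,f_p)$ are equivalent. Hence the path laws are equivalent. We have also shown that two structures are equivalent exactly when their stationary laws agree.

*Part (b), inclusion.* Let $(\tilde H,\tilde G_0,\tilde G_1)$ be equivalent to the true structure. Lemma 3 gives $\tilde h_j^d=R_dh_j^d+c_{jd}$ for $d=0,1$.

Replace $\tilde H_j$ by $R_0^{-1}(\tilde H_j-c_{j0})$ and transform the shocks accordingly. This changes neither factor path in (2.3). We may thus assume

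$$
\tilde h_j^0=h_j^0,\qquad\tilde h_j^1=Rh_j^1+c_j .\tag{A.2}
$$

The orientation condition gives $\det R>0$. On $\mathcal N_j$ we have $\tilde h_j^1=\tilde h_j^0$ and $h_j^1=h_j^0$, which gives (3.1). So $\gamma=(R,c_0,\dots,c_p)\in\mathcal G$.

The shock that $\tilde H$ assigns to date $t$ is the right side of (3.2). Its no-policy path is therefore $f^\gamma$.

*Part (b), sharpness.* Fix $\gamma\in\mathcal G$. For $j\notin J$, set $\tilde H_j=H_j$. For $j\in J$, set

$$
\tilde H_j(f,0)=h_j^0(f),\qquad \tilde H_j(f,X(f))=Rh_j^1(f)+c_j .
$$

These formulas define continuous functions on two closed subsets of $\mathbb R^{r+k}$. The subsets meet in $\mathcal N\times\{0\}$, where the formulas agree by (3.1). Extend $\tilde H_j$ continuously by Tietze's theorem. Then (A.2) holds for every $j$.

Let $\tilde G_0=G_0$, and let $\tilde G_1$ be the law of $Rv+\sum_jc_j$ with $v\sim G_1$. This structure satisfies Assumption 2.1 and has the true transition law in each regime. It is equivalent to the true structure, and its no-policy path is $f^\gamma$.

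*Part (c).* Subtracting (3.1) at two points of $\mathcal N_j$ shows that $R$ fixes $\mathcal V$ pointwise. Under (3.3), $R=I$. Every $\mathcal N_j$ is nonempty, so every $c_j=0$, and the identified set is a point.

Suppose that (3.3) fails. If $\mathcal N=\emptyset$, take $R=I$, take $c_j\ne0$ for one $j\in J$, and set the other vectors to zero. By (3.2), $f^\gamma$ agrees with $f(0)$ through date $j$ and differs from it at date $j+1$.

If $\mathcal N\ne\emptyset$ and $\mathcal V\ne\mathbb R^r$, let $R$ fix $\mathcal V$ and double a complement of $\mathcal V$. Choose any $f_j^\circ\in\mathcal N_j$ and put $c_j=(I-R)h_j^0(f_j^\circ)$. Then $\gamma\in\mathcal G$, and

$$
h_0^0(f_1^\gamma)-h_0^0(f_1(0))=(R-I)h_0^1(f_1)+c_0 .
$$

The right side is almost surely nonzero, because $h_0^1(f_1)$ has a density.

The control loadings span $\mathbb R^r$. In both cases, therefore, some $\tau^*_{it}$ with $t\le p+1$ differs between two equivalent structures with positive probability. Give both structures the same error distribution. Convergence in probability is preserved under an absolutely continuous change of law, so no estimator can converge to both values. ∎

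### A.3 Proof of Corollary 1

(a) If $0\notin J$, then $\mathcal V=\mathbb R^r$ because $h_0^0$ is onto. If $J=\{0\}$, the same holds because $\ell^0$ is onto.

(b) Here $\mathcal N=\emptyset$. Take $R=I$, let $c_0$ vary and set the other $c_j$ to zero. Then $f_1^\gamma=(h_0^0)^{-1}\{h_0^1(f_1)+c_0\}$ ranges over $\mathbb R^r$. Each corresponding $\tilde G_1$ is a translate of $G_1$.

(c) The set $\mathcal N$ is a hyperplane, and the stated condition on $\xi$ says that $\xi\perp\mathcal V$.

(d) If $\delta=0$, the alternative with $R=I$ in the proof of Theorem 1(c) preserves both covariance matrices, so identification fails.

Let $\delta\ne0$. The map $h_0^0$ sends the hyperplane $\mathcal N$ continuously and injectively into a translate of $\mathcal V$. Invariance of domain gives $\dim\mathcal V\ge r-1$. Let $\Sigma>0$ be the common covariance matrix. An equivalent structure with equal covariances, normalized as in (A.2), satisfies $R\Sigma R'=\Sigma$. Thus $\Sigma^{-1/2}R\Sigma^{1/2}$ is orthogonal, has positive determinant and fixes a subspace of dimension $r-1$ pointwise. It is the identity. Hence $R=I$, and (3.1) gives $c_j=0$. ∎

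### A.4 Proof of Proposition 4.1

Monotonicity gives $P_d(f\mid z)=G_d\{H(f,dX(f),z)\}$. Since $X(f^\circ)=0$, (4.1) is equivalent to $H(f^\circ,0,z^*)=v_t$, which has a solution. Equation (4.2) is equivalent to

$$
H(f_t(0),0,f_{t-1}(0))=H(f^\circ,0,z^*)=v_t .
$$

This is the equation that defines $f_t(0)$. ∎

## Appendix B. Proofs of Propositions 5.1 and 5.2

Let $\Lambda$ be the $n_1\times r$ matrix of control loadings, and let $\varepsilon_s$ be the vector of control errors at date $s$. Put $\Lambda^+=(\Lambda'\Lambda)^{-1}\Lambda'$ and $\eta=n_1^{-1/2}+T^{-1/2}$. Write $M_A$ for the projection orthogonal to the columns of $A$, and $\|\cdot\|$ for the spectral norm. With $q_s=(1,f_s')'$, we have $y_s=\Theta_{D_s}q_s+e_s$.

### B.1 Assumptions

**Assumption B.1 (Panel).**

(a) The errors $\varepsilon_{ls}(D_{ls})$ are independent across units and dates, and independent of the factor path. They have mean zero, variances bounded away from zero and bounded fourth moments. For each unit they are identically distributed over $s\le0$, and over $s\ge1$.

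(b) The number $r$ is known. Intercepts and loadings are bounded, and the smallest eigenvalue of $\Lambda'\Lambda/n_1$ is bounded away from zero.

(c) The sum $\sum_l\|w_l\|$ is bounded. The functions $H$ and $X$, and the coefficients of unit $i$, do not vary with the sample size.

**Assumption B.2 (Linear feedback).** Equation (5.2) holds for all $s\in\mathbb Z$, with $0\in J$, fixed $(\Phi_j,B_j)$ and $\sup_sE\|f_s\|<\infty$.

(a) $K$ is nonsingular. The companion matrices $A_0$ and $A_1$ of $\Pi_0$ and $\Pi_1$ have spectral radius below one.

(b) $\Delta$ has rank $k$, and $\mathcal V=\mathbb R^r$ with $h_0^0(f)=f$ and $h_j^0(f)=-\Phi_jf$.

(c) The $u_s$ are independent. They have one fixed law for $s\le0$ and another for $s\ge1$, each with mean zero, finite variance and a density.

(d) The $\mu_s$ are nonrandom, may depend on $T$, and are uniformly bounded. Over the sample, $\sum_s\|\nabla\mu_s\|^2=o(\sqrt T)$.

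### B.2 Standard errors of the estimated total effects

Hold the weight matrix $\hat S_1$ fixed, and write the estimator of Section 5.2 as

$$
\hat\tau^*_{it}=\Psi(\hat\Pi_0,\hat\Pi_1,\hat\Theta_0,\hat\Theta_1,\hat f_1,\dots,\hat f_t).
$$

Let $\beta$ run over these $t+4$ vectorized arguments, and let $\hat\partial_\beta$ be the gradient of $\Psi$ with respect to $\beta$ at the estimates. Define $\hat V_{it}=\sum_\beta\hat\partial_\beta'\hat W_\beta\hat\partial_\beta$, where

$$
\hat W_{\Pi_d}=T_d^{-1}(\hat\Gamma_d^{-1})'\hat S_d\hat\Gamma_d^{-1}\otimes\hat\Sigma_d,\qquad
\hat W_{\Theta_d}=\Big(\sum_{s:D_s=d}\hat q_s\hat q_s'\Big)^{-1}\otimes\hat\Omega_d,
$$

$$
\hat W_{f_s}=(\hat\Lambda'\hat\Lambda)^{-1}\Big(\sum_{l>n_0}\hat\sigma_l^2\hat\lambda_l\hat\lambda_l'\Big)(\hat\Lambda'\hat\Lambda)^{-1}.
$$

Here $\hat\Sigma_d$ is one half of the sample second moment of $\nabla\hat f_s-\hat\Pi_d\nabla\hat z_s$ in regime $d$. The matrix $\hat\Omega_d$ is the residual covariance from the regression of $y_s$. The pair $(\hat\lambda_l,\hat\sigma_l^2)$ is the slope and residual variance from the post-treatment regression of control $l$ on $\hat q_s$, and $\hat\Lambda$ stacks the $\hat\lambda_l'$.

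Both $\hat\tau^*_{it}$ and $\hat V_{it}$ are unchanged by an invertible affine transformation of $\hat f$.

### B.3 Two lemmas

The rates in the first lemma are those of Bai (2003). We include a proof under the present conditions.

**Lemma 4.** *Let Assumption B.1 hold. Suppose that $f_s=O_p(1)$ for each fixed $s$ and that $\sum_s\|f_s\|^2=O_p(T)$. Suppose also that the sample covariance matrix of $f_s$ on each side of the intervention has an $O_p(1)$ inverse. After an invertible affine transformation of $\hat f$,*

$$
T^{-1}\sum_s\|\hat f_s-f_s\|^2=O_p(\eta^2),\qquad T^{-1}\sum_s(\hat f_s-f_s)\omega_s=O_p(\eta^2).\tag{B.1}
$$

*The second bound holds if $\sum_s\omega_s^2=O_p(T)$ and $\omega$ is independent of the control errors. It also holds if $\omega$ is one control's error series on one side of the intervention. Moreover, for fixed $s$ and for $d=0,1$,*

$$
\hat f_s-f_s=\Lambda^+\varepsilon_s+O_p(\eta^2),\tag{B.2}
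$$

$$
\hat\Theta_d-\Theta_d=\sum_{s:D_s=d}e_sq_s'\Big(\sum_{s:D_s=d}q_sq_s'\Big)^{-1}+O_p(\eta^2).\tag{B.3}
$$

*Proof.* Let $\mathcal E$ be the $n_1\times T$ matrix of control errors. For independent centered entries with bounded fourth moments, Latała (2005) gives $\|\mathcal E\|=O_p(\sqrt{n_1}+\sqrt T)=O_p(\eta\sqrt{n_1T})$.

The demeaned outcome matrix is $\Lambda\bar F'+\bar{\mathcal E}$, where bars denote time-demeaning. Let $P$ and $U$ hold its first $r$ left and right singular vectors, and let $\Upsilon$ be the diagonal matrix of the corresponding singular values. Weyl's inequality gives $\|\Upsilon^{-1}\|=O_p\{(n_1T)^{-1/2}\}$. The columns of $U$ sum to zero, so

$$
M_\Lambda P=M_\Lambda\mathcal EU\Upsilon^{-1}=O_p(\eta),\qquad M_{\bar F}U=M_{\bar F}\bar{\mathcal E}'P\Upsilon^{-1}=O_p(\eta).
$$

In particular, $\|(P'\Lambda)^{-1}\|=O_p(n_1^{-1/2})$.

Let $Y_s$ and $a$ stack the control outcomes and intercepts. Take $\hat f_s=(P'\Lambda)^{-1}P'(Y_s-a)$. Then

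$$
\hat f_s-f_s=\Lambda^+\varepsilon_s+N\varepsilon_s,\qquad N=(P'\Lambda)^{-1}\Upsilon^{-1}U'\mathcal E'M_\Lambda .
$$

We have $\|N\mathcal E\|=O_p(\eta^2\sqrt T)$, which bounds the contribution of $N$ to (B.1). By direct calculation of second moments, the contributions of $\Lambda^+\varepsilon_s$ are $O_p(n_1^{-1})$ and $O_p\{(n_1T)^{-1/2}+n_1^{-1}\}$. This proves (B.1). Substituting (B.1) into the normal equations gives (B.3).

For (B.2), let $U_0$ be an orthonormal basis of the columns of $\bar F$. Then

$$
\|N\varepsilon_s\|\le O_p(n_1^{-1}T^{-1/2})\big\{\|U_0'\mathcal E'M_\Lambda\varepsilon_s\|+\eta\|\mathcal E'M_\Lambda\varepsilon_s\|\big\}.
$$

Entry $s$ of $\mathcal E'M_\Lambda\varepsilon_s$ is $O_p(n_1)$. The other entries are centered and uncorrelated, with variance $O(n_1)$. Row $s$ of $U_0$ is $O_p(T^{-1/2})$, and $U_0$ is independent of $\mathcal E$. The two norms in braces are therefore $O_p(\sqrt{n_1}+n_1/\sqrt T)$ and $O_p(\sqrt{n_1T}+n_1)$. Hence $N\varepsilon_s=O_p(\eta^2)$. ∎

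**Lemma 5.** *Under Assumption B.2, $C$ has full row rank.*

*Proof.* Let $\mathcal K_j=\ker\Delta$ for $j\in J$, and $\mathcal K_j=\mathbb R^r$ otherwise. Then $\mathcal V=\ker\Delta+\sum_{j\ge1}\Phi_j\mathcal K_j$.

Suppose that $\alpha'C=0$, with $\alpha=(\alpha_j)_{j\in J}$, and put $\xi'=\alpha_0'\Delta K^{-1}$. Block $j$ of this equation reads

$$
\xi'(\Phi_j+B_j\Delta)+1\{j\in J\}\alpha_j'\Delta=0 .
$$

Thus $\xi\perp\Phi_j\mathcal K_j$. Since $K$ fixes $\ker\Delta$ pointwise, also $\xi\perp\ker\Delta$. So $\xi=0$. Because $\Delta$ has rank $k$, we get $\alpha_0=0$, and then $\alpha_j=0$ for every $j$. ∎

### B.4 Proof of Proposition 5.1

Lemma 2 verifies the conditions of Lemma 4. By (B.3), passing to the fitted values of the named controls applies an affine map that tends to the identity. Hence the regression coefficients are consistent, and $\hat f_s$ is consistent both in sample mean square and at each fixed date.

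Every subsequence has a further subsequence along which these convergences hold almost surely. Fix a sample point at which they hold and at which the empirical laws of $(f_s,z_s)$ converge weakly to $\pi_0$ and $\pi_1$. The empirical laws of $(\hat f_s,\hat z_s)$ have the same limits.

If $H^{(m)}\to\tilde H$ in $\mathcal H$, the residual maps converge locally uniformly. By continuous mapping and dominated convergence, $\hat L(H^{(m)})\to L(\tilde H)$, where $L$ is the criterion computed under $\pi_0$ and $\pi_1$. Since $L(H)=0$, every limit point $\tilde H$ of $\hat H$ has $L(\tilde H)=0$. Its residual is therefore independent of $z_s$ in both regimes. Lemma 3 and the inclusion argument for Theorem 1(b) show that its no-policy path is $f^\gamma$ for some $\gamma\in\mathcal G$.

It remains to pass to the limit in the recursion. Suppose that homeomorphisms $h_m$ converge locally uniformly to a homeomorphism $h$, and that $y_m\to y$. For large $m$, the map

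$$
u\mapsto u-h^{-1}(h_m(u))+h^{-1}(y_m)
$$

sends any given closed ball around $h^{-1}(y)$ into itself. Its Brouwer fixed point is $h_m^{-1}(y_m)$. Hence $h_m^{-1}(y_m)\to h^{-1}(y)$.

By induction on $s\le t$, $\hat f_s(0)\to f_s^\gamma$ along any subsequence on which $\hat H\to\tilde H$. Compactness of $\mathcal H$ completes the proof. ∎

### B.5 Proof of Proposition 5.2

*Step 1: the autoregressive coefficients.* Write $f_s=m_s+\tilde f_s$ with $m_s=Ef_s$. By stability, $m_s$ is uniformly bounded and

$$
\sum_s\|\nabla m_s\|^2=O\Big(1+\sum_s\|\nabla\mu_s\|^2\Big)=o(\sqrt T).
$$

The process $\tilde f_s$ does not depend on $T$. In each regime it is a stationary autoregression, up to a term that decays geometrically in mean square. Its innovation $u_s^d$ equals $u_s$ for $d=0$ and $K^{-1}u_s$ for $d=1$, and has covariance $\Sigma_d>0$. The conditions of Lemma 4 follow. By (B.1), replacing $\hat f$ with $f$ changes $\hat\Gamma_d$, $\hat S_d$ and $\mathbb E_d\nabla\hat f_s\nabla\hat z_{s-1}'$ by $O_p(\eta^2)=o_p(T^{-1/2})$.

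Terms involving $\nabla m$ or $\nabla\mu$ also contribute $o_p(T^{-1/2})$ to these averages. A sum of products of two such terms is $o(\sqrt T)$ by the Cauchy–Schwarz inequality. A sum of their products with a centered stable linear process has variance $o(\sqrt T)$.

Let $Q_d>0$ be the stationary covariance of the lag vector $\tilde z_s$. The vector $\nabla\tilde z_s$ equals $(A_d-I)\tilde z_{s-1}$ plus an innovation that is uncorrelated with $\nabla\tilde z_{s-1}$. Hence $\hat\Gamma_d\to_p\Gamma_d=-(I-A_d)^2Q_d$, which is nonsingular. Also $\hat S_d\to_pS_d$, and $S_d>0$ because the spectral density of the autoregression is positive definite.

Summation by parts gives

$$
\hat\Pi_d-\Pi_d=\big(\mathbb E_d\nabla u_s^d\nabla\tilde z_{s-1}'\big)\Gamma_d^{-1}+o_p(T^{-1/2})
=-\big(\mathbb E_du_s^d\nabla^2\tilde z_s'\big)\Gamma_d^{-1}+o_p(T^{-1/2}).\tag{B.4}
$$

The last summands are martingale differences. The martingale central limit theorem gives independent normal limits for $\sqrt{T_d}\operatorname{vec}(\hat\Pi_d-\Pi_d)$, $d=0,1$. Their covariances are $(\Gamma_d^{-1})'S_d\Gamma_d^{-1}\otimes\Sigma_d>0$.

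These limits are independent of $Z=(\tilde f_1,\dots,\tilde f_t)$. To see this, set $u_s=0$ for $|s|\le h$. For fixed $h$, this changes the normalized sums by $o_p(1)$ and makes them independent of the deleted shocks. As $h\to\infty$, linear functions of the deleted shocks approximate $Z$ in mean square.

*Step 2: linearization.* By Lemma 5, $\Psi$ is smooth near the true arguments. By (5.3), it equals $\tau^*_{it}$ there for every positive definite weight matrix. Equations (B.2)–(B.4) and a Taylor expansion give

$$
\hat\tau^*_{it}-\tau^*_{it}=L_u+L_\varepsilon+o_p(T^{-1/2}).
$$

Here $L_u$ is linear in the leading terms of (B.4), and $L_\varepsilon$ is linear in those of (B.2) and (B.3). This proves the stated rate. If unit $i$ is a control, we omit its own $O_p(n_1^{-1})$ contribution to (B.2), so that the two parts of $L_\varepsilon$ involve different errors.

Let $V_u$ be the variance of $L_u$ implied by the limits in Step 1, with the gradients held fixed. Let $V_\varepsilon$ be the variance of $L_\varepsilon$ given the factor path, and put $V=V_u+V_\varepsilon$.

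It suffices to argue along subsequences on which $m_1,\dots,m_t$ converge, the normalized covariance matrices in $V_\varepsilon$ converge in probability to constants, and $T/n_1$ converges in $[0,\infty]$. Every subsequence contains one of this kind.

*Step 3: nondegeneracy.* Perturb $B_0$ in a direction $\dot B$ with $\lambda_i(0)'\dot B\ne0$. Among the arguments of $\Psi$, let only $\Pi_1$ move, as its definition requires. The derivative of $\Psi$ along this path is a linear form in $(x_1,\dots,x_t)$, in which $x_t$ has coefficient $\lambda_i(0)'\dot B$.

The limit of $(x_1,\dots,x_t)$ has a density, because $Z$ has one and $\Delta$ has rank $k$. The limiting gradient with respect to $\Pi_1$ is thus almost surely nonzero. So $TV_u$ converges to an almost surely positive function of $Z$, and the remainder in Step 2 is $o_p(V^{1/2})$.

*Step 4: normality.* The ratio $V_u/V$ converges in probability to a function $\varpi(Z)\in[0,1]$. By Step 1, $L_u/V_u^{1/2}$ converges jointly with $Z$ to a standard normal variable independent of $Z$.

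Given the factor path, $L_\varepsilon$ is a weighted sum of independent errors with bounded fourth moments. Since $\max_s\|q_s\|=o_p(\sqrt T)$, the fourth powers of the weights from (B.3) sum to $o_p(T^{-2})=o_p(V^2)$. The gradients with respect to $f_1,\dots,f_t$ are constants. If all are zero, (B.2) contributes nothing. Otherwise $n_1V$ is bounded away from zero, and the fourth powers of the weights from (B.2) sum to $O(n_1^{-3})=o_p(V^2)$.

Lyapunov's theorem now gives

$$
E\big[e^{\mathrm i\theta L_\varepsilon/\sqrt V}\mid (f_s)\big]=e^{-\theta^2(1-\varpi(Z))/2}+o_p(1).
$$

Because $L_u$ is a function of the factor path, the characteristic function of $(L_u+L_\varepsilon)/\sqrt V$ converges to

$$
E\big[e^{-\theta^2\varpi(Z)/2}\,e^{-\theta^2(1-\varpi(Z))/2}\big]=e^{-\theta^2/2}.
$$

*Step 5: the variance estimator.* We have $\hat\Sigma_d\to_p\Sigma_d$, because $\nabla u_s^d$ has covariance $2\Sigma_d$. By (B.1) and (B.3), $\hat\Omega_d$ is consistent for the covariance of $e_s$. Hence the $\Pi$ and $\Theta$ blocks of $\hat V_{it}$ have error $o_p(T^{-1})=o_p(V)$.

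For control $l$, let $\bar\sigma_l^2$ be the post-treatment mean of $\varepsilon_{ls}^2$, and let $\sigma_l^2$ be its expectation. The normal equations and (B.1) give

$$
\|\hat\lambda_l-\lambda_l(0)\|+|\hat\sigma_l-\bar\sigma_l|\le O_p(1)\Big\{\Big\|T_1^{-1}\sum_{s\ge1}q_s\varepsilon_{ls}\Big\|+\eta(1+\bar\sigma_l)\Big\},
$$

with the $O_p(1)$ factor common to all $l$. Bounded fourth moments then imply that the averages over $l$ of $\|\hat\lambda_l-\lambda_l(0)\|^4$ and $(\hat\sigma_l^2-\sigma_l^2)^2$ are $o_p(1)$. By the Cauchy–Schwarz inequality, $\hat W_{f_s}=\operatorname{Var}(\Lambda^+\varepsilon_s)+o_p(n_1^{-1})$.

The gradient with respect to $f_s$ is estimated with error $O_p(T^{-1/2})$. If it is nonzero, its block of $\hat V_{it}$ has relative error $o_p(1)$. If it is zero, that block is $O_p\{(n_1T)^{-1}\}=o_p(V)$. Thus $\hat V_{it}/V\to_p1$, and Slutsky's theorem completes the proof. ∎
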